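# The tour process: minimum variance integration with a Markov kernel and a variational approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose we can draw from a variational approximation to a target distribution and simulate a reversible Markov kernel with a spectral gap. We determine the smallest variance with which any algorithm can estimate an integral against the unnormalised target without bias, using $m$ draws and $n$ kernel steps on average. The answer is the value of a convex flow problem. It is exact for every $m$ and $n$, holds on general state spaces, and needs no moment condition on the importance weights beyond integrability. The matching algorithm uses independent *tours*: short runs of the chain, timed by a clock under which the variational distribution is stationary. Tours need no burn-in, coupling or communication. Without tuning, they are never worse than importance sampling, and lose at most one unit of autocorrelation time against MCMC. With tuning learned from pilot tours, a single algorithm is asymptotically optimal for all such targets and kernels. For normalised expectations, its ratio version is locally minimax among all estimators, biased or not.

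## 1 Introduction

A practitioner who wants an expectation under a distribution $P$ often has two imperfect tools. A Markov kernel $K$ has the right invariant distribution, but its output is correlated and is produced serially. A variational approximation $Q$ gives independent draws in parallel, but from the wrong distribution. Hird and Maire (2024) combine the two in the *occlusion process*, which replaces states of the chain by rejection samples proposed from $Q$. They ask when this reduces variance, what the minimum variance unbiased estimator is, and whether the extra samples should steer the chain. We answer the question that lies behind all three. If we are free to spend $m$ draws from $Q$ and $n$ steps of $K$ in any way, how small can the variance be?

Our construction is as follows. Let $\pi=ZP$ be the unnormalised target and $w=d\pi/dQ$ the importance weight. Start the chain at a draw from $Q$, hold each state $x$ for an exponential time whose rate is proportional to $w(x)$, and stop at time one. The chain moves quickly through the places that $Q$ under-represents, and as a result the continuous-time process is stationary with law $Q$. The steps it takes, however, have expected occupation measure exactly proportional to $P$. We call one such run a *tour*. Adding a Metropolis filter lets us place the steps elsewhere.

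To state the main result, call an antisymmetric function $j(x,y)$ a *flow*. Let $\bar j(x)$ and $s_j(x)$ be the mean and standard deviation of $j(x,Y)$ when $Y\sim K(x\to\cdot)$. Theorem 9 says that the infimum of the variance over unbiased algorithms for $\pi(f)$ is

$$
V_{n,m}(f)=\inf_j\left\{\frac{\pi(s_j)^2}{n}+\frac{\operatorname{Var}_Q\big(w(f-\bar j)\big)}{m}\right\},\tag{1}
$$

and that $m$ independent tours come arbitrarily close to it. The competitors may choose where to simulate, branch, resample and stop adaptively. We ask only that their variance be locally bounded. Theorem 12 shows that the best flow need not be known in advance.

Optimality results in variance reduction have mostly been asymptotic, and confined to one sampling scheme. Greenwood and Wefelmeyer (1999) prove that the ergodic average is efficient when the data are one path of a reversible chain. Chak et al. (2023) optimise the biasing potential of umbrella sampling (Torrie and Valleau, 1977) for Langevin dynamics. Lee et al. (2026) and Le Fay et al. (2026) analyse umbrella sampling and sequential Monte Carlo respectively. The closest result to (1) that we know is due to Webber et al. (2020), who find the optimal asymptotic variance of weighted ensemble splitting. Their constant corresponds to one particular flow in (1), and Example 13 shows that it can be exponentially larger than the infimum.

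For independent draws from $P$ and $Q$, the optimal estimator of $Z$ is bridge sampling (Meng and Wong, 1996). Kong et al. (2003) explain this by treating the underlying measure as an unknown parameter, a viewpoint that we adopt. Our lower bound combines the sequential information inequality of Wolfowitz (1947) with the symmetric perturbations of Greenwood and Wefelmeyer. Flows of the form $u(x)-u(y)$ give the familiar control variates of Dellaportas and Kontoyiannis (2012). What is new here is that the information bound, optimised over all ways of collecting the data, is sharp at finite budgets and under exact unbiasedness.

Unbiasedness matters for parallel computing, because averaging many short runs does not remove a bias that they share. Couplings remove the bias of MCMC (Jacob et al., 2020), but require a joint simulation of two chains. Annealed importance sampling (Neal, 2001) and sequential Monte Carlo (Del Moral et al., 2006) are unbiased for $\pi(f)$. When their moves are Metropolis filters of $K$, they are subject to the bound (1).

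Tours have close relatives. Time changes of samplers are studied by Bertazzi and Vasdekis (2025). Our occupation identity is a form of Kac's formula, which also underlies the Kick-Kac samplers of Douc et al. (2022). Nearest of all is the Restore process of Wang et al. (2021): with invariant local dynamics, one of its cycles is a tour with an exponential horizon. We depart from it in three ways. Firstly, our horizon is fixed, which yields dominance over importance sampling. Secondly, we add a flow that turns the error of the steps into a martingale. Thirdly, we prove that the resulting family cannot be improved upon.

### 1.1 Notation

The state space $(\mathsf X,\mathcal X)$ is standard Borel. We fix a measurable $w:\mathsf X\to(0,\infty)$ and put $r=1/w$. An *instance* is a pair $(\pi,K)$, where $\pi$ is a finite measure, $Q:=r\pi$ is a probability measure, and $M(dx,dy):=\pi(dx)K(x\to dy)$ is symmetric. We write $Z=\pi(\mathsf X)$, $P=\pi/Z$, $\pi(f)=\int f\,d\pi$ and $\mu=P(f)$. The norms $\|\cdot\|_\pi$ and $\|\cdot\|_Q$ are $L^2$ norms.

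For $\phi:\mathsf X^2\to\mathbb R$ define

$$
\bar\phi(x)=\int\phi(x,y)K(x\to dy),\qquad s_\phi(x)^2=\int\big(\phi(x,y)-\bar\phi(x)\big)^2K(x\to dy),
$$

and let $\|s_\phi\|_\infty$ be the $\pi$-essential supremum. A *flow* is an antisymmetric $j\in L^2(M)$. A *tilt* is a bounded symmetric $\zeta$ with $Q(\bar\zeta)=0$.

The Dirichlet form is $\mathcal E(v)=\frac12\int(v(x)-v(y))^2\,dM$. The instance has a *spectral gap* if, for some $\gamma\in(0,1]$, we have $\gamma\|v-P(v)\|_\pi^2\le\mathcal E(v)$ on $L^2(P)$. Geometric ergodicity suffices (Roberts and Rosenthal, 1997). In that case we put

$$
\omega=\pi(1\wedge r),\qquad \Gamma=\frac{3Z}{\gamma\omega},
$$

and for $g\in L^2(P)$ with $P(g)=0$ we write $\sigma_K^2(g)=2P\big(g\,(I-K)^{-1}g\big)-P(g^2)$ for the asymptotic variance of the ergodic average.

### 1.2 Paper Structure

Section 2 defines the tour process and two estimators built on it. Section 3 gives the minimum variance theorem and a lower bound for biased estimators. Section 4 shows how to learn the tuning, and Section 5 contains two examples. Section 6 discusses the scope of the results. The proofs are in Appendix A.

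## 2 The tour process

### 2.1 Occlusion

In its ideal form, occlusion partitions $\mathsf X$ and replaces each state of a stationary chain by a fresh draw from $P$ restricted to the region of that state. Call the resulting average $\hat\mu_{\rm ideal}$. This can be harmful even for positive kernels.

**Fact 1.** *There are positive reversible kernels on four states, with a partition into two regions, for which the asymptotic variance of $\hat\mu_{\rm ideal}$ exceeds that of the ergodic average by an arbitrarily large factor.*

To see this, let $P$ be uniform on pairs $(u,v)\in\{-1,1\}^2$. Let $K$ resample $v$ at every step and resample $u$ with probability $\gamma$. Its eigenfunctions $1,u,v,uv$ have eigenvalues $1,1-\gamma,0,0$. The ergodic average of $f=v$ has variance $1/n$.

Now take the regions $\{(1,1)\}$ and its complement. The conditional mean of $f$ given the region is $(u+v+uv)/3$. The occluded values therefore have variance $1$ and covariance $(1-\gamma)^k/9$ at lag $k\ge1$, so that

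$$
n\operatorname{Var}(\hat\mu_{\rm ideal})\longrightarrow1+\frac{2(1-\gamma)}{9\gamma}.
$$

This answers Open Question 3 of Hird and Maire (2024). It also shows that their Lemma 4 does not hold in general: its proof treats conditioning on the whole sequence of regions as conditioning on the current one.

### 2.2 The tour process

**Definition 2.** An *effort function* is a measurable $b:\mathsf X\to(0,\infty)$ that is bounded above and away from zero. Draw $X_0\sim Q$, set $T_0=0$, and for $t=0,1,\dots$ do the following.

1. Let $T_{t+1}-T_t$ be exponential with rate $b(X_t)w(X_t)$.
2. Draw $Y_t\sim K(X_t\to\cdot)$.
3. Set $X_{t+1}=Y_t$ with probability $1\wedge\big(b(Y_t)/b(X_t)\big)$, and $X_{t+1}=X_t$ otherwise.

The *tour process* is $\xi_u=X_t$ for $T_t\le u<T_{t+1}$. A *tour* is its restriction to $u\in[0,1]$, simulated by stopping after item 1 as soon as $T_{t+1}>1$. It uses one draw from $Q$ and $S=\#\{t\ge0:T_{t+1}\le1\}$ steps of $K$.

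**Proposition 3.** *At every instance, $\xi$ is non-explosive, stationary and reversible, with marginal law $Q$. For measurable $\phi\ge0$,*

$$
\mathbb E\sum_{t<S}\phi(X_t,Y_t)=\int\phi(x,y)\,b(x)\,M(dx,dy).\tag{2}
$$

*In particular $\mathbb ES=\pi(b)$.*

**Proposition 4.** *Suppose there is a spectral gap and $B^{-1}\le b\le B$. Then for integers $t\ge1$,*

$$
\mathbb P(S>t)\le eBZ\Big(1-\frac1{1+B^2\Gamma}\Big)^{t-1}.
$$

See Sections A.1.1 and A.1.2 for the proofs. Thus $m$ tours on separate threads all finish within $O(\log m)$ steps in expectation, however heavy the tail of $w$ is.

#### 2.2.1 The plain estimator

Take $b$ constant, so that item 3 always accepts. Let $\hat\pi_{\rm plain}(f)$ be the average of

$$
\int_0^1w(\xi_u)f(\xi_u)\,du
$$

over $m$ independent tours. It is unbiased for $\pi(f)$ by stationarity, and it takes $n=mbZ$ steps on average.

**Theorem 5.** *Suppose there is a spectral gap and $f\in L^2(P)$. For any $g\in L^2(P)$ with $P(g)=0$, put*

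$$
v_Q=\frac{\operatorname{Var}_Q(w(f-g))}{m},\qquad v_K=\frac{Z^2\big(\sigma_K^2(g)+\operatorname{Var}_P(g)\big)}{n}.
$$

*Then*

$$
\operatorname{Var}\big(\hat\pi_{\rm plain}(f)\big)\le\min\Big\{\big(\sqrt{v_Q}+\sqrt{v_K}\big)^2,\ \Big(1+\frac1{2e}\Big)(v_Q+v_K)\Big\}.
$$

The proof is in Section A.1.4. The estimator does not involve $g$, so all these bounds hold at once.

* With $g=0$, the variance is at most that of importance sampling with $m$ draws.
* With $g=f-\pi(f)(1\wedge r)/\omega$, the function $w(f-g)$ is bounded. The variance is therefore finite for every $Q$ and every $n>0$.
* The ratio $\hat\pi_{\rm plain}(f)/\hat\pi_{\rm plain}(1)$ satisfies a central limit theorem as $m\to\infty$, with leading variance $Z^{-2}\operatorname{Var}(\hat\pi_{\rm plain}(f-\mu))$. With $g=f-\mu$, this is at most $(\sigma_K^2(f-\mu)+\operatorname{Var}_Pf)/n$. So at most one unit of integrated autocorrelation time is lost against MCMC, in contrast with Fact 1.

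#### 2.2.2 The tuned estimator

**Definition 6.** A *tuning* $(b,h,j)$ consists of an effort function $b$, a function $h$ with $h$ and $rh$ bounded, and a bounded flow $j$. The output of a tuned tour is

$$
H(f)=h(X_0)+\sum_{t<S}\frac{f(X_t)-r(X_t)h(X_t)-j(X_t,Y_t)}{b(X_t)}.\tag{3}
$$

**Proposition 7.** *For every tuning and every instance with $\pi(|f|)<\infty$, we have $\mathbb EH(f)=\pi(f)$. If there is a spectral gap and $f\in L^2(P)$, then*

$$
\Big|\sqrt{\operatorname{Var}H(f)}-\sqrt{\operatorname{Var}_Q(h)+\pi(s_j^2/b)}\Big|\le C\,\|f-rh-\bar j\|_\pi,\tag{4}
$$

*where $C$ depends only on $\Gamma$ and a lower bound for $b$.*

The proof is in Section A.1.5. A poor tuning can increase the variance, but it cannot introduce bias. When $f=rh+\bar j$, the sum in (3) is a stopped martingale and (4) gives the variance exactly.

## 3 Optimality properties of the tour process

### 3.1 The competing algorithms

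**Definition 8.** An *algorithm* has a random seed and proceeds by measurable rules. At each stage, given the seed and all earlier answers, it does one of three things: it requests a *draw* from $Q$, it requests a *step* from $K(x\to\cdot)$ at an $x$ of its choice, or it stops and outputs a number. The rules may use $w$, $f$ and any other fixed functions. The same rules are run at every instance.

Let $\mathcal N_\delta$ be the set of instances $(\pi',K')$ with

$$
e^{-\delta}\pi\le\pi'\le e^\delta\pi,\qquad e^{-\delta}K(x\to\cdot)\le K'(x\to\cdot)\le e^\delta K(x\to\cdot)\quad\text{for all }x.
$$

An algorithm is *locally unbiased* at $(\pi,K)$ if, throughout some $\mathcal N_\delta$ with $\delta>0$, it stops almost surely, has mean $\pi'(f)$, and has uniformly bounded variance.

The variance condition is automatic for an algorithm with finite variance and a bounded number of requests. Some such condition is needed in information inequalities for unbounded stopping rules (Simons, 1980).

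### 3.2 The minimum variance

**Theorem 9.** *Let $(\pi,K)$ have a spectral gap, let $f\in L^2(P)$, let $n>0$, and let $m\ge1$ be an integer. Consider the locally unbiased algorithms that, at $(\pi,K)$, use at most $n$ steps and $m$ draws in expectation. The infimum of their variances is the quantity $V_{n,m}(f)$ in (1), and*

$$
V_{n,m}(f)=\sup\Big\{\pi(f\bar\zeta)^2:\ \zeta\text{ a tilt},\ n\|s_\zeta\|_\infty^2+m\|\bar\zeta\|_Q^2\le1\Big\}<\infty.\tag{5}
$$

*The infimum is unchanged if we allow only averages of $m$ independent tuned tours. These are unbiased at every instance for which $f$ is integrable.*

The proof is in Sections A.2.1 to A.2.3. Formula (1) divides $f$ into a part $\bar j$ handled by the kernel and a remainder handled by importance sampling. The steps are then allocated in proportion to $s_j\pi$, which is the analogue of Neyman allocation in stratified sampling.

Suppose next that a step costs $1$ and a draw costs $c>0$. A small $c$ models the spare threads of the occlusion process.

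**Corollary 10.** *Suppose there is a spectral gap and $f\in L^2(P)$. Over locally unbiased algorithms of finite expected cost, the infimum of expected cost times variance is $W_c(f)$, where*

$$
\begin{aligned}
\sqrt{W_c(f)}&=\inf_j\Big\{\pi(s_j)+\sqrt{c\operatorname{Var}_Q\big(w(f-\bar j)\big)}\Big\}\\
&=\sup\Big\{\pi(f\bar\zeta):\ \zeta\text{ a tilt},\ \|s_\zeta\|_\infty\le1,\ \|\bar\zeta\|_Q^2\le c\Big\}.
\end{aligned}\tag{6}
$$

*A single tuned tour comes arbitrarily close to this infimum.*

See Section A.2.3 for the proof.

### 3.3 Normalised expectations

Most estimators of $\mu=P(f)$ are biased, including MCMC and occlusion run from a fixed state. The same quantity limits them.

**Theorem 11.** *Suppose there is a spectral gap and $f\in L^2(P)$. Let $\hat\mu_N$ be the output of any algorithm whose cost never exceeds $N$. Then for every $\delta>0$,*

$$
\liminf_{N\to\infty}\ \sup_{(\pi',K')\in\mathcal N_\delta}N\,\mathbb E'\big(\hat\mu_N-P'(f)\big)^2\ \ge\ \frac{W_c(f-\mu)}{Z^2}.
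$$

The proof is in Section A.2.4.

## 4 Efficient simulation without knowledge of the instance

The tuning that approaches (1) depends on the instance. Because every tuning is unbiased, we can select one from pilot tours without introducing bias.

Fix a countable algebra that generates $\mathcal X$ and contains the sets $\{r\le\ell\}$, $\ell\in\mathbb N$. Call a tuning *simple* if $b$ and $h$ are rational simple functions on this algebra, $h$ vanishes outside some $\{r\le\ell\}$, and $j$ is a finite rational combination of indicators of rectangles from the algebra. List all simple tunings so that, for the $k$th, each of $b,1/b,|h|,|rh|,|j|$ is at most $k$. This can be arranged by padding the list with copies of $(1,0,0)$.

For a tour, put $G=\sum_{t<S}1/b(X_t)$. Then $\mathbb EG=Z$ and $H(f-z)=H(f)-zG$ for constant $z$. Below, $f$ is bounded, ratios are clipped to $[-\sup|f|,\sup|f|]$, and a ratio with denominator zero is read as zero.

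**Algorithm 1** (budget $N\ge3$).

1. For each $k\le\lceil\log N\rceil$, run $\lceil\sqrt N\rceil$ pilot tours with the $k$th tuning. Record their mean cost $\hat C_k$ and the empirical variance $\hat V_k$ of $H(f)$.
2. Let $\hat k$ minimise $\hat C_k\hat V_k$, and set $m=\lceil(1-1/\log N)N/\hat C_{\hat k}\rceil$.
3. Run $m$ fresh tours with tuning $\hat k$. Output the mean $\hat\pi_N$ of $H(f)$.

*Ratio version.* In item 1, use the empirical variance of $H(f)-\tilde\mu_kG$, where $\tilde\mu_k=\sum H(f)/\sum G$ over the $k$th pilot. In item 3, output $\hat\mu_N=\sum H(f)/\sum G$. If the total cost is about to exceed $N$, stop and output $0$.

Items 1 and 3 are embarrassingly parallel.

**Theorem 12.** *Let $f$ be bounded. Algorithm 1 depends only on $w$, $f$, $c$ and $N$, and $\hat\pi_N$ is unbiased for $\pi(f)$ at every instance. At every instance with a spectral gap:*

1. *the expected cost of $\hat\pi_N$ is $(1+o(1))N$, and $N\operatorname{Var}(\hat\pi_N)\to W_c(f)$;*
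2. *the ratio version attains the bound of Theorem 11, in that*

$$
\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\ \sup_{(\pi',K')\in\mathcal N_\delta}N\,\mathbb E'\big(\hat\mu_N-P'(f)\big)^2=\frac{W_c(f-\mu)}{Z^2}.
$$

The proof is in Section A.3.

## 5 Examples

### 5.1 A bimodal target

Let $u$ solve $(I-K)u=f-\mu$ and put $j_0(x,y)=u(x)-u(y)$. Webber et al. (2020, Theorem 3.1) show that $P(s_{j_0})^2$ is the best asymptotic variance per step of weighted ensemble sampling. Since $\bar j_0=f-\mu$, formula (6) gives $W_c(f-\mu)/Z^2\le P(s_{j_0})^2$. The difference can be large whatever $Q$ is.

**Example 13.** Let $\mathsf X=\{0,\dots,2L\}$ with $L\ge2$, and let $\pi(i)=2^{-\min(i,2L-i)}$, so that $2\le Z\le4$. Let $K$ move from $i$ to a neighbour $i'$ with probability $\frac14\big(1\wedge\pi(i')/\pi(i)\big)$, move between $0$ and $2L$ with probability $2^{-L}$, and otherwise stay put. Take $f=\mathbf 1_{\{0\}}-\mathbf 1_{\{2L\}}$, so that $\mu=0$.

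The flow with $j(i,i+1)=1/M(i,i+1)$ and $j(0,2L)=0$ has $\bar j=f$. Neighbour moves have probability at least $1/8$, so $\pi(i)s_j(i)\le4$. Hence $W_c(f)/Z^2\le4(2L+1)^2$.

On the other hand, $u(0)-u(2L)$ is the effective resistance between the modes for the conductances $M$. Cutting the long edge and one edge at $L$ shows that it is at least $\frac45 2^L$. Therefore

$$
s_{j_0}(0)^2\ge K(0\to0)\,K(0\to2L)\,\big(u(0)-u(2L)\big)^2\ge\tfrac8{25}2^L,
$$

and $P(s_{j_0})^2\ge2^L/50$.

### 5.2 The Ising model

**Example 14.** Let $\mathsf X=\{-1,1\}^d$, and suppose that $K$ makes each single spin flip with probability at least $\kappa/d$. For the Metropolis algorithm on an Ising model with bounded interactions, $\kappa$ depends only on the temperature and the maximum degree. We claim that for $|f|\le1$ and any $Q$,

$$
W_c(f-\mu)/Z^2\le4d^2/\kappa .
$$

Let $\zeta$ be a tilt with $s_\zeta\le1$, and put $k(x,y)=\zeta(x,y)-\bar\zeta(x)$. Then $\sum_{y\sim x}k(x,y)^2\le d/\kappa$ and $\bar\zeta(y)-\bar\zeta(x)=k(x,y)-k(y,x)$. Join two configurations by a uniformly random shortest path. When $i$ flips remain, the next edge has $\mathbb E|k|\le\sqrt{d/(\kappa i)}$, and the same is true along the reversed path. Summing over $i$, the range of $\bar\zeta$ has length at most $4d/\sqrt\kappa$. Hence $\operatorname{Cov}_P(f,\bar\zeta)\le2d/\sqrt\kappa$, and (6) gives the claim.

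The optimal constant is thus polynomial even when the relaxation time is exponential. The example says nothing about how long it takes to find a good tuning.

## 6 Discussion

### 6.1 Summary

We have found the exact minimum variance of unbiased integration from a reversible kernel and a variational approximation, for every budget. Independent tours approach it, so communication between threads is needed only to choose a tuning and to average the outputs. One algorithm attains the optimal product of cost and variance asymptotically at every instance with a spectral gap. The plain estimator gives a guarantee of the kind sought for occlusion, with no partition and no learning.

### 6.2 Extensions

Our lower bounds concern algorithms that know $w$ and reach $Q$ and $K$ by sampling. Methods that use gradients of the target, known symmetries, or the internal randomness of the kernel have more information and may do better. We also optimise over the collection of the data, and do not give the finite-sample optimum for the fixed data set produced by occlusion.

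Algorithm 1 establishes attainability but is not a practical search, and Theorem 12 gives no rate of convergence. Since (1) is convex in $j$, fitting the flow in a finite-dimensional family is a natural next step. It would also be interesting to find the analogue of Theorem 9 for non-reversible kernels, where flows need not integrate to zero and the Metropolis filter is unavailable.

## Appendix A: Proofs

### A.1 Proofs for Section 2

Put $\lambda=bw$ and $\nu=b\pi=\lambda Q$. Let $K_b$ be the kernel of $(X_t)$. Off the diagonal, $\nu(dx)K_b(x\to dy)=(b(x)\wedge b(y))M(dx,dy)$. Hence $K_b$ is reversible for the finite measure $\nu$, and its Dirichlet form satisfies $\mathcal E_b\ge\underline b\,\mathcal E$ whenever $b\ge\underline b$.

#### A.1.1 Proof of Proposition 3

If $X_0$ is distributed as $\nu$, normalised, the holding times form a stationary sequence of positive variables. By Poincaré recurrence their sum is almost surely infinite. Since $Q\ll\nu$, the same holds for $X_0\sim Q$.

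Let $\varrho_t(u)$ be the density of $T_{t+1}$ given the chain $X$. It is a convolution of exponential densities, so it is a symmetric function of $X_0,\dots,X_t$. Moreover

$$
\varrho_t(u)=\lambda(X_t)\,\mathbb P(T_t\le u<T_{t+1}\mid X).
$$

For $\phi,\chi\ge0$ on $\mathsf X$ we obtain

$$
\mathbb E[\phi(\xi_0)\chi(\xi_u)]=\sum_{t\ge0}\int\nu(dx)\,\mathbb E_x\Big[\frac{\phi(X_0)}{\lambda(X_0)}\,\frac{\chi(X_t)}{\lambda(X_t)}\,\varrho_t(u)\Big].
$$

Reversibility of $K_b$ makes this symmetric in $\phi$ and $\chi$. So the Markov jump process $\xi$ is reversible, and taking $\phi=1$ gives $\xi_u\sim Q$. Next,

$$
\mathbb E\sum_{t<S}\phi(X_t)=\sum_{t\ge0}\mathbb E\Big[\phi(X_t)\int_0^1\varrho_t(u)\,du\Big]=\int_0^1\mathbb E[(\lambda\phi)(\xi_u)]\,du=\nu(\phi).
$$

The event $\{t<S\}$ is decided before $Y_t$ is drawn, so (2) follows by conditioning. ∎

#### A.1.2 Proof of Proposition 4

**Lemma 15.** *If there is a spectral gap, then every measurable $v$ satisfies*

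$$
\pi(v^2)\le\Gamma\big(\mathcal E(v)+Q(v^2)\big).\tag{7}
$$

*Every instance in $\mathcal N_\delta$ satisfies the corresponding inequality with constant $e^{3\delta}\Gamma$.*

*Proof.* By truncation we may assume that $v$ is bounded. Put $z=P(v)$. The measure $(1\wedge r)\pi$ has mass $\omega$ and lies below both $\pi$ and $Q$. Integrating $z^2\le2v^2+2(v-z)^2$ against it gives $\omega z^2\le2Q(v^2)+2\mathcal E(v)/\gamma$. Substitute this in $\pi(v^2)\le\mathcal E(v)/\gamma+Zz^2$, and use $\omega\le Z$ and $\gamma\le1$. The last claim follows from $\pi'\le e^\delta\pi$, $Q\le e^\delta Q'$ and $M\le e^{2\delta}M'$. ∎

Propositions 4 and 7 use the gap only through (7), so they hold uniformly on $\mathcal N_\delta$.

Let $D$ be multiplication by $\lambda/(1+\lambda)=b/(b+r)$, and let $A=D^{1/2}K_bD^{1/2}$ on $L^2(\nu)$. Since $DQ\le\nu$,

$$
\mathbb P(S>t)=\mathbb P(T_{t+1}\le1)\le e\,\mathbb E\prod_{i=0}^tD(X_i)\le e\,\langle1,(K_bD)^t1\rangle_\nu\le eBZ\,\|A\|^{t-1}.
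$$

The operator $A$ is self-adjoint and preserves non-negativity, so its norm is the supremum of $\langle\phi,A\phi\rangle_\nu/\|\phi\|_\nu^2$. With $v=D^{1/2}\phi$ we have

$$
\|\phi\|_\nu^2-\langle\phi,A\phi\rangle_\nu=Q(v^2)+\mathcal E_b(v)\ge Q(v^2)+\mathcal E(v)/B.
$$

By (7) and $B\ge1$,

$$
\|\phi\|_\nu^2=\pi\big((b+r)v^2\big)\le(1+B^2\Gamma)\big(Q(v^2)+\mathcal E(v)/B\big).
$$

Hence $\|A\|\le1-1/(1+B^2\Gamma)$. ∎

#### A.1.3 A bound on time integrals

Let $\psi(x)=2\int_0^1(1-u)e^{-ux}du=2(x-1+e^{-x})/x^2$. Call positive numbers $(\alpha,\alpha')$ *admissible* if $(\alpha+\alpha'x/2)\psi(x)\le1$ for all $x\ge0$.

Since $\psi\le1$ and $\psi\le2/x$, every pair $(\alpha,1-\alpha)$ is admissible. Also $(1+x/2)\psi(x)=1+q(x)/x^2$, where $q(x)=x-2+(2+x)e^{-x}$. Here $q(0)=q'(0)=0$ and $q''(x)=xe^{-x}\le1/e$. So $\alpha=\alpha'=(1+1/(2e))^{-1}$ is admissible too.

**Lemma 16.** *Assume (7) and $b\ge\underline b>0$. For admissible $(\alpha,\alpha')$, $d\in L^2(\pi)$ and $z\in\mathbb R$,*

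$$
\mathbb E\Big(\int_0^1(wd)(\xi_u)\,du-z\Big)^2\le\sup_v\Big\{2\pi(dv)-2zQ(v)-\alpha Q(v^2)-\frac{\alpha'\underline b}2\,\mathcal E(v)\Big\},\tag{8}
$$

*where $v$ ranges over $L^2(\pi)\cap L^2(Q)$.*

*Proof.* The semigroup of $\xi$ is self-adjoint on $L^2(Q)$. It is strongly continuous because $\mathbb P(T_1\le u)\to0$ as $u\downarrow0$. Write it as $e^{-u\mathcal L}$. The quadratic form of $\mathcal L$ is

$$
\mathcal D(v)=\lim_{u\downarrow0}\frac1{2u}\mathbb E\big(v(\xi_u)-v(\xi_0)\big)^2.
$$

Restrict the expectation to $\{T_1\le u<T_2\}$, whose conditional probability is asymptotic to $u\lambda(X_0)$. Fatou's lemma gives $\mathcal D\ge\mathcal E_b\ge\underline b\,\mathcal E$. By (7), the form domain lies in $L^2(\pi)$.

Suppose first that $F=wd-z\in L^2(Q)$. By the spectral theorem, the left side of (8) is

$$
\langle F,\psi(\mathcal L)F\rangle_Q\le\big\langle F,(\alpha+\tfrac{\alpha'}2\mathcal L)^{-1}F\big\rangle_Q=\sup_v\big\{2Q(Fv)-\alpha Q(v^2)-\tfrac{\alpha'}2\mathcal D(v)\big\},
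$$

which proves (8).

In general, apply this to $d_\ell=d\,\mathbf 1\{|wd|\le\ell\}$. The time integrals converge almost surely, since $wd\in L^1(Q)$, so Fatou's lemma handles the left side. The right side is the squared dual norm of $v\mapsto\pi(dv)-zQ(v)$. By (7) it is continuous in $d\in L^2(\pi)$. ∎

#### A.1.4 Proof of Theorem 5

We may assume that $h=w(f-g)\in L^2(Q)$. Note that $Q(h)=\pi(f)$, and let $u\in L^2(P)$ solve $(I-K)u=g$. Then

$$
\pi(fv)-\pi(f)Q(v)=\operatorname{Cov}_Q(h,v)+\pi(gv)\le\sqrt{\operatorname{Var}_Q(h)\,Q(v^2)}+\sqrt{\mathcal E(u)\,\mathcal E(v)}.
$$

Lemma 16 with $d=f$ and $z=\pi(f)$ bounds the variance of one tour by $\operatorname{Var}_Q(h)/\alpha+2\mathcal E(u)/(\alpha'b)$. We have $2\mathcal E(u)=2\pi(gu)=Z(\sigma_K^2(g)+\operatorname{Var}_Pg)$ and $b=n/(mZ)$. The average of $m$ tours therefore has variance at most $v_Q/\alpha+v_K/\alpha'$.

Optimising over the pairs $(\alpha,1-\alpha)$ gives the first bound, and the remaining admissible pair gives the second. ∎

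#### A.1.5 Proof of Proposition 7

Since $M$ is symmetric, $\int j\,dM=0$. By (2), $\mathbb EH(f)=Q(h)+\pi(f)-\pi(rh)=\pi(f)$.

With $d=f-rh-\bar j$,

$$
H(f)=h(X_0)+\sum_{t<S}\frac{\bar j(X_t)-j(X_t,Y_t)}{b(X_t)}+\sum_{t<S}\frac{d(X_t)}{b(X_t)}.
$$

Each term of the first sum has mean zero given everything generated before $Y_t$. These terms are therefore orthogonal to one another and to $h(X_0)$. By (2), $h(X_0)$ plus the first sum has variance $\operatorname{Var}_Q(h)+\pi(s_j^2/b)$.

Steps occur with intensity $\lambda(\xi_{u-})$, so the last sum has compensator $\int_0^1(wd)(\xi_u)\,du$. By the isometry for compensated point processes, their difference has second moment $\nu(d^2/b^2)\le\|d\|_\pi^2/\underline b$. By (7) and Lemma 16 with $z=0$ and $\alpha=\alpha'=1/2$, the compensator has second moment at most $\Gamma\max(2,4/\underline b)\|d\|_\pi^2$. The triangle inequality gives (4). ∎

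### A.2 Proofs for Section 3

#### A.2.1 Duality

Let $\Phi$ be one of the following norms on $\mathbb R^2$, shown with its dual:

$$
\begin{aligned}
\Phi(x,y)&=(x^2/n+y^2/m)^{1/2},&\Phi^*(x,y)&=(nx^2+my^2)^{1/2};\\
\Phi(x,y)&=|x|+\sqrt c\,|y|,&\Phi^*(x,y)&=\max(|x|,|y|/\sqrt c).
\end{aligned}
$$

Write $\operatorname{sd}_Q$ for the standard deviation under $Q$, and set

$$
\mathsf F=\inf_{j\text{ flow}}\Phi\big(\pi(s_j),\operatorname{sd}_Q(w(f-\bar j))\big),\qquad
\mathsf D=\sup_{\zeta\text{ tilt}}\big\{\pi(f\bar\zeta):\Phi^*(\|s_\zeta\|_\infty,\|\bar\zeta\|_Q)\le1\big\}.
$$

**Lemma 17.** *Suppose there is a spectral gap and $f\in L^2(P)$. Then $\mathsf F=\mathsf D<\infty$. Moreover, for every $\rho>\mathsf D$, the function $f$ lies in the $L^2(\pi)$ closure of*

$$
\mathcal C_\rho=\big\{\bar j+rh:\ j\text{ a bounded flow},\ h\text{ and }rh\text{ bounded},\ \Phi(\pi(s_j),\operatorname{sd}_Qh)\le\rho\big\}.
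$$

*Proof. Step 1: finiteness.* Any $d\in L^2(\pi)$ can be written as

$$
d=\bar j_d+rh_d,\qquad h_d=\frac{\pi(d)}\omega(w\wedge1),\qquad j_d(x,y)=u(x)-u(y),\tag{9}
$$

where $u$ is the mean zero solution of $(I-K)u=d-rh_d$. The right side of this equation is in $L^2(\pi)$ and has mean zero, so the gap provides $u$. Both $\pi(s_{j_d})$ and $\operatorname{sd}_Qh_d$ are at most a constant times $\|d\|_\pi$. Taking $d=f$ gives $\mathsf F<\infty$.

*Step 2: $\mathsf D\le\mathsf F$.* Let $\zeta$ be a tilt and $j$ a flow with $h=w(f-\bar j)\in L^2(Q)$. Since $\int j\zeta\,dM=0$ and $Q(\bar\zeta)=0$,

$$
\pi(f\bar\zeta)=-\int(j-\bar j)(\zeta-\bar\zeta)\,dM+\operatorname{Cov}_Q(h,\bar\zeta)\le\pi(s_j)\|s_\zeta\|_\infty+\operatorname{sd}_Q(h)\,\|\bar\zeta\|_Q .
$$

The claim follows from the duality of $\Phi$ and $\Phi^*$.

*Step 3: separation.* The set $\mathcal C_\rho$ is convex. Suppose that $f$ is not in its closure. Then some $a\in L^2(\pi)$ satisfies $\pi(fa)>\sup_{g\in\mathcal C_\rho}\pi(ga)$. Let $\alpha_1,\alpha_2\in[0,\infty]$ be the best constants in

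$$
|\pi(a\bar j)|\le\alpha_1\pi(s_j),\qquad|Q(ah)|\le\alpha_2\operatorname{sd}_Qh,
$$

for bounded flows $j$ and for $h$ with $h$ and $rh$ bounded. Scaling $j$ and $h$ separately shows that both constants are finite and that

$$
\pi(fa)>\rho\,\Phi^*(\alpha_1,\alpha_2).\tag{10}
$$

Taking $h=a\mathbf 1\{|a|\le\ell,\ r\le\ell\}$ and letting $\ell\to\infty$ gives $\|a\|_Q\le\alpha_2$. Taking $h=\mathbf 1\{r\le\ell\}$ then gives $Q(a)=0$.

*Step 4: a symmetric function with row means $a$.* For $\phi\in L^2(M)$ put

$$
|\phi|_x=\Big(\int\phi(x,y)^2K(x\to dy)\Big)^{1/2},\qquad p(\phi)=\int|\phi|_x\,\pi(dx).
$$

The functional $j-\bar j\mapsto-\pi(a\bar j)$, for bounded flows $j$, is well defined and dominated by $\alpha_1p$. By the Hahn–Banach theorem it extends to $L^2(M)$ with the same domination. Since $p\le\sqrt Z\,\|\cdot\|_{L^2(M)}$, the extension is represented by some $k\in L^2(M)$.

Testing against $k(x,y)\mathbf 1_E(x)$ gives $\int_E|k|_x^2\,d\pi\le\alpha_1\int_E|k|_x\,d\pi$ for every $E\in\mathcal X$. Hence $|k|_x\le\alpha_1$ almost everywhere. Replacing $k$ by $k-\bar k$ preserves this bound and the pairing with every $j-\bar j$, so we may assume that $\bar k=0$. Then

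$$
\int\big(a(x)+k(x,y)\big)\,j(x,y)\,dM=0\quad\text{for all bounded flows }j.
$$

Thus $\zeta(x,y)=a(x)+k(x,y)$ has a symmetric version, for which $\bar\zeta=a$ and $s_\zeta\le\alpha_1$ almost everywhere.

*Step 5: truncation.* Let $\zeta_\ell$ be $\zeta$ clipped to $[-\ell,\ell]$. Clipping is 1-Lipschitz, so $s_{\zeta_\ell}\le\alpha_1$. Also $\bar\zeta_\ell\to a$ almost everywhere, with $|\bar\zeta_\ell|\le|a|+\alpha_1$. The convergence therefore holds in both $L^2(\pi)$ and $L^2(Q)$.

Apply the definition of $\mathsf D$ to the tilts $\zeta_\ell-Q(\bar\zeta_\ell)$ and let $\ell\to\infty$. This gives $\pi(fa)\le\mathsf D\,\Phi^*(\alpha_1,\alpha_2)$, which contradicts (10). The closure statement follows.

*Step 6: $\mathsf F\le\mathsf D$.* For $\rho>\mathsf D$, write $f=\bar j+rh+d$ with $(j,h)$ as in $\mathcal C_\rho$ and $\|d\|_\pi$ arbitrarily small. By (9), the flow $j+j_d$ has objective value at most $\rho+O(\|d\|_\pi)$. ∎

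#### A.2.2 The information inequality

Given a tilt $\zeta$, put $a=\bar\zeta$ and, for small $|\theta|$,

$$
\pi_\theta=(1+\theta a)\pi,\qquad K_\theta(x\to dy)=\frac{1+\theta\zeta(x,y)}{1+\theta a(x)}K(x\to dy).\tag{11}
$$

On the null set where $s_\zeta(x)>\|s_\zeta\|_\infty$ we leave $K$ unchanged instead. The edge measure $(1+\theta\zeta)M$ is symmetric, and $r\pi_\theta=(1+\theta a)Q$ is a probability measure. So (11) is an instance, and it lies in any given $\mathcal N_\delta$ once $|\theta|$ is small.

**Lemma 18.** *Let $R$ be the output of a locally unbiased algorithm that uses at most $n$ steps and $m$ draws in expectation, where $n,m\in[0,\infty)$. Then for every tilt,*

$$
\pi(f\bar\zeta)^2\le\operatorname{Var}(R)\,\big(n\|s_\zeta\|_\infty^2+m\|\bar\zeta\|_Q^2\big).
$$

*Proof.* Let $\tau$ be the number of requests, so that $\mathbb E\tau<\infty$. The answer $y$ to the $t$th request has likelihood ratio $1+\theta U_t(\theta)$. Here $U_t(\theta)=a(y)$ for a draw, and $U_t(\theta)=(\zeta(x,y)-a(x))/(1+\theta a(x))$ for a step from $x$, or zero if $x$ is in the exceptional null set.

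These variables are uniformly bounded. Under the original instance they have conditional mean zero, and $U_t(\theta)=U_t(0)+O(\theta)$ uniformly. The score $U=\sum_{t\le\tau}U_t(0)$ therefore has mean zero and

$$
\mathcal I:=\mathbb EU^2\le n\|s_\zeta\|_\infty^2+m\|a\|_Q^2 .
$$

The algorithm also stops almost surely under (11), so its transcript has likelihood ratio $L_\theta=\prod_{t\le\tau}(1+\theta U_t(\theta))$, with $\mathbb EL_\theta=1$. Expanding each logarithm and using $\mathbb E\tau<\infty$ gives $-\mathbb E\log L_\theta=\theta^2\mathcal I/2+O(|\theta|^3)$.

Put $\Delta_\theta=(\sqrt{L_\theta}-1)/\theta$, which tends to $U/2$ almost surely. We have

$$
\theta^2\,\mathbb E\Delta_\theta^2=2\,\mathbb E\big(1-\sqrt{L_\theta}\big)=-\mathbb E\log L_\theta-2\,\mathbb E\big[\sqrt{L_\theta}-1-\log\sqrt{L_\theta}\big].
$$

The last integrand is non-negative, and after division by $\theta^2$ it tends to $U^2/8$. Fatou's lemma gives $\limsup\mathbb E\Delta_\theta^2\le\mathcal I/2-\mathcal I/4=\mathbb E(U/2)^2$. With the almost sure convergence, this shows that $\Delta_\theta\to U/2$ in $L^2$.

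By the local variance bound, $R(1+\sqrt{L_\theta})$ is bounded in $L^2$. It tends to $2R$ almost surely, and hence weakly. Unbiasedness now gives

$$
\pi(fa)=\frac{\mathbb E[R(L_\theta-1)]}\theta=\mathbb E\big[R(1+\sqrt{L_\theta})\Delta_\theta\big]\longrightarrow\mathbb E[RU]=\operatorname{Cov}(R,U).
$$

The Cauchy–Schwarz inequality completes the proof. ∎

#### A.2.3 Proof of Theorem 9 and Corollary 10

Lemma 17 gives the identities (5) and (6), and Lemma 18 then gives both lower bounds.

For the upper bound in Theorem 9, use the first norm $\Phi$, and fix $\rho>\sqrt{V_{n,m}(f)}$ and $\epsilon\in(0,1)$. For $(j,h)$ as in $\mathcal C_\rho$, define

$$
b=\frac nm\Big((1-\epsilon)\frac{s_j}{\pi(s_j)}+\frac\epsilon Z\Big),
$$

or $b=n/(mZ)$ if $\pi(s_j)=0$. This is an effort function with $\pi(b)=n/m$, so $m$ tours use $m$ draws and, on average, $n$ steps. Moreover

$$
\frac{\operatorname{Var}_Q(h)+\pi(s_j^2/b)}m\le\frac{\operatorname{Var}_Q(h)}m+\frac{\pi(s_j)^2}{(1-\epsilon)n}\le\frac{\rho^2}{1-\epsilon}.
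$$

The lower bound $b\ge\epsilon n/(mZ)$ does not depend on $(j,h)$, so neither does the constant in (4). By Lemma 17 we can choose $(j,h)$ to make the right side of (4) arbitrarily small. Letting $\epsilon\downarrow0$ and $\rho^2\downarrow V_{n,m}(f)$ proves the bound. These estimators are locally unbiased, because Proposition 7 holds uniformly on $\mathcal N_\delta$.

For the corollary, take $m=1$ and use $\inf_{n>0}(n+c)(x^2/n+y^2)=(x+\sqrt c\,y)^2$ for $x,y\ge0$. ∎

#### A.2.4 Proof of Theorem 11

Take a tilt with $\|s_\zeta\|_\infty\le1$ and $\|\bar\zeta\|_Q^2\le c$, and consider the path (11) for $|\theta|\le\epsilon$, with $\epsilon$ small enough that it stays in $\mathcal N_\delta$. The number of requests is bounded, so the likelihood of the transcript is smooth in $\theta$ with bounded score.

A step carries conditional Fisher information at most $1+O(\epsilon)$, and a draw at most $c(1+O(\epsilon))$. The scores of successive requests are orthogonal, so the total information satisfies $\mathcal I(\theta)\le(1+O(\epsilon))N$. The estimand $\mu(\theta)=\pi_\theta(f)/\pi_\theta(1)$ is smooth, with $\mu'(0)=\pi((f-\mu)\bar\zeta)/Z$.

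Let $q$ be a smooth probability density on $[-\epsilon,\epsilon]$ that vanishes at the endpoints and has finite Fisher information $J$. The van Trees inequality (Gill and Levit, 1995) states that

$$
\int\mathbb E_\theta\big(\hat\mu_N-\mu(\theta)\big)^2q(\theta)\,d\theta\ \ge\ \frac{\big(\int\mu'(\theta)q(\theta)\,d\theta\big)^2}{J+\int\mathcal I(\theta)q(\theta)\,d\theta}.
$$

Multiply by $N$, let $N\to\infty$, and then let $\epsilon\downarrow0$. The limit inferior in the theorem is thus at least $\mu'(0)^2$. Take the supremum over $\zeta$ and apply (6) to $f-\mu$. ∎

### A.3 Proof of Theorem 12

Write $C_k=c+\pi(b_k)$ for the mean cost of the $k$th tuning. Let $V_k$ be the variance of $H(f)$ in part 1, and of $H(f-\mu)$ in part 2. Let $W$ denote $W_c(f)$ or $W_c(f-\mu)$ accordingly.

*Step 1: $\inf_kC_kV_k=W$.* The lower bound is Corollary 10. Section A.2.3 provides tunings for which

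$$
(c+\pi(b))\Big(\sqrt{\operatorname{Var}_Q(h)+\pi(s_j^2/b)}+C\|f-rh-\bar j\|_\pi\Big)^2\tag{12}
$$

is arbitrarily close to $W$, with $f-\mu$ in place of $f$ in part 2.

First replace $h$ by $h\mathbf 1\{r\le\ell\}$ with $\ell$ large. Then approximate $b$, $h$ and $j$ in measure by uniformly bounded simple ones, keeping the lower bound on $b$, the support of $h$ inside $\{r\le\ell\}$, and the antisymmetry of $j$. By dominated convergence, (12) changes arbitrarily little. By (4) it bounds $C_kV_k$ for the resulting simple tuning.

*Step 2: the pilot.* The estimates in this step are uniform over instances in $\mathcal N_1$ and over $k\le\lceil\log N\rceil$. All population quantities are evaluated at the instance being run.

We have $G\le kS$ and $|H(f)|\le k+k(\sup|f|+2k)S$. By Proposition 4, each fixed moment of $S$, $G$ and $H=H(f)$ is at most a constant times a power of $\log N$. Consider a mean of at least $\sqrt N$ independent copies of one of $S,G,H,G^2,GH,H^2$. The Marcinkiewicz–Zygmund and Markov inequalities, used with a high enough moment, show that it is within $N^{-1/8}$ of its expectation except with probability $O(N^{-3})$.

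So all pilot means are this accurate on an event $E$ of probability $1-O(N^{-2})$. On $E$ we have $|\hat C_k-C_k|\le N^{-1/8}$ and $\hat V_k-V_k=O(N^{-1/9})$. It follows that

$$
\hat C_{\hat k}V_{\hat k}\le\min_{k\le\lceil\log N\rceil}C_kV_k+o(1),\qquad mC_{\hat k}=N-\frac N{\log N}+O(N^{7/8}).\tag{13}
$$

By Cauchy–Schwarz, the complement of $E$ contributes $o(1)$ to $\mathbb E[\hat C_{\hat k}V_{\hat k}]$. Therefore, for every fixed $k$,

$$
N\,\mathbb E[V_{\hat k}/m]\le C_kV_k+o(1).\tag{14}
$$

*Step 3: part 1.* Given the pilot, the main tours are independent and unbiased. Only finitely many tunings compete, so $\hat\pi_N$ is integrable and unbiased at every instance, with or without a gap.

With a gap, its variance is $\mathbb E[V_{\hat k}/m]$, and (14) and Step 1 give $\limsup N\operatorname{Var}(\hat\pi_N)\le W$. The pilot has expected cost $o(N)$, and $m\le1+N/c$ always. By (13), the total expected cost is $(1+o(1))N$. The algorithm is locally unbiased, so Corollary 10 gives the matching lower limit.

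*Step 4: part 2.* Consider the run without the budget cutoff, and let $H_{\rm av}$ and $G_{\rm av}$ be the means over the main tours. On $E$ we have $m\ge\sqrt N$ for large $N$, so the deviation bound of Step 2 applies to the main tours conditionally on the pilot. By (13), with probability $1-O(N^{-2})$ the total cost is below $N$ and $G_{\rm av}\ge Z-N^{-1/8}$. On this event,

$$
|\hat\mu_N-\mu|\le\frac{|H_{\rm av}-\mu G_{\rm av}|}{Z-N^{-1/8}}.
$$

Elsewhere the error is at most $2\sup|f|$. Since $\mathbb E(H_{\rm av}-\mu G_{\rm av})^2=\mathbb E[V_{\hat k}/m]$, inequality (14) gives, for fixed $k$ and $\delta\le1$,

$$
\limsup_{N\to\infty}\ \sup_{\mathcal N_\delta}N\,\mathbb E'\big(\hat\mu_N-P'(f)\big)^2\le\sup_{\mathcal N_\delta}\frac{C_k'V_k'}{Z'^2}.
$$

The likelihood ratio of one tour under an instance in $\mathcal N_\delta$ lies between $e^{-\delta(S+1)}$ and $e^{\delta(S+1)}$. By Proposition 4 and dominated convergence, the right side tends to $C_kV_k/Z^2$ as $\delta\downarrow0$. Step 1 now gives the upper bound $W/Z^2$, and Theorem 11 gives the lower bound. ∎
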